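# A Short Proof of the Free Lunch on the Discrete Lipschitz Class

Claude

*Autonomous unpublished manuscript*

## Abstract

According to the No-Free-Lunch theorem, no search algorithm has an advantage over random search on average over all functions. Jiang and Chen showed that the situation changes when neighboring points have similar objective values. On every function in the discrete Lipschitz class, a subthreshold-seeker with a suitable threshold visits, in expectation, at least as many good points as random search does, and it visits strictly more except in trivial cases. In this paper, we give a short proof of this result in its full generality. Instead of following the number of good points visited, we fix one bad point and bound the probability that it remains unvisited by a telescoping product. The same product gives the strict inequality, together with an explicit lower bound on the advantage.

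## 1 Introduction

In the 1990s, Wolpert and Macready [1] established the No-Free-Lunch (NFL) theorem, by which all non-repeating black-box algorithms perform equally on average over the functions between two finite sets. Schumacher et al. [2] later showed that such a tie holds on a class of functions exactly when the class is closed under permutations of the search space. Knowing that the tie is broken, however, does not tell us which algorithm wins.

Several studies have therefore looked for concrete winners. Christensen and Oppacher [3] designed the submedian-seeker, and Whitley and Rowe [4] developed it into the subthreshold-seeker. Jiang and Chen [5] extended the latter to arbitrary graphs and proved that it outperforms random search on the discrete Lipschitz class, where objective values change by a bounded amount along each edge. More recently, Wallace and Aleti [6] and Wallace [7] compared neighborhood search with blind search under statistical assumptions on the values of neighbors. Their results concern different algorithms and performance measures.

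This study gives a simpler proof of the main result of Jiang and Chen, which consists of Theorems 9 and 10 in [5]. Their proof is the only earlier one known to us. It is an induction on the expected number of good points visited. Each step sums over search histories, splits them by the state of the queue, regroups them by the number of good points found, and matches the outcome with a recurrence for random search. A second induction yields the strict inequality.

That bookkeeping arises because the chance of drawing a good point depends on how many have already been used up. By contrast, the chance of drawing *one specified unvisited point* depends only on the time. We therefore follow a single bad point, and the comparison reduces to a telescoping product.

Two observations are retained from [5]: local search visits only good points, and strictness comes from the second step. Bounding the survival probability of a fixed object by a telescoping product is a standard device, familiar from Karger's analysis of the contraction algorithm [8]. Our contribution is to apply it to the bad points of the search space. The proofs rely on none of the cited results.

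Sections 2 and 3 recall the search model and the function class. Section 4 describes the algorithm and contains the proofs, and section 5 concludes.

## 2 A brief review of the NFL framework

We adopt the setting of [5], of which only the following part is needed.

**Definition 1** (Search process). *Let $\mathcal{X}$ and $\mathcal{Y}$ be finite sets, $n := |\mathcal{X}|$, and $f:\mathcal{X}\to\mathcal{Y}$. An algorithm $A$ visits distinct points $X_1,\dots,X_n$ of $\mathcal{X}$, one per step. Each is chosen, possibly at random, on the basis of the earlier points and their values. The performance vector after $L$ steps is $S_y(A,f,L) := (f(X_1),\dots,f(X_L))$.*

**Example 2** (Random search). *Random search, $RS$, always chooses an unvisited point uniformly at random (u.a.r.). By symmetry, any given point is still unvisited after $L$ steps with probability $(n-L)/n$.*

## 3 Discrete Lipschitz class

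From now on, $\mathcal{X}$ is the vertex set of a connected simple graph $G$, the set of neighbors of $x$ is $N(x)$, and $\mathcal{Y}=\{0,1,\dots,m\}$. Smaller objective values are preferred.

**Definition 3** (Discrete Lipschitz class, DLC [5]). *For $K\ge 0$, the class $\mathcal{L}(G,\mathcal{Y},K)$ consists of all $f:\mathcal{X}\to\mathcal{Y}$ such that $|f(u)-f(v)|\le K$ whenever $u$ and $v$ are adjacent.*

The theorems in [5] also assume $m>K$, which will not be needed.

## 4 DLC and subthreshold-seeker

We first specify the algorithm and the performance measure, and then prove the weak and the strict comparison in turn.

### 4.1 The algorithm and the performance measure

The subthreshold-seeker, $STS$, has one parameter, the algorithmic threshold $\theta$.

**Algorithm 1** (Generalized subthreshold-seeker [5]). *Start with an empty queue. Each step consists of two operations:*

1. *If the queue is nonempty, pop a point $x$ from it. Otherwise, choose an unvisited point $x$ u.a.r.*
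2. *Visit $x$. If $f(x)\le\theta$, push all points of $N(x)$ that are neither visited nor already queued.*

Given $\alpha\in(0,1/2]$, the performance threshold is

$$\beta_\alpha(f) := \max\bigl\{y\in\mathcal{Y} : |\{x\in\mathcal{X} : f(x)\le y\}|\le\alpha n\bigr\},$$

where $\max\emptyset := -\infty$. Call a point $x$ *good* if $f(x)\le\beta_\alpha(f)$ and *bad* otherwise, and let $B$ be the set of bad points. The performance measure $\Psi_{\alpha,f}$ counts the components of a performance vector that are at most $\beta_\alpha(f)$, that is, the good points visited. The quantity to be studied is

$$\Delta_L := E[\Psi_{\alpha,f}(S_y(STS,f,L))]-E[\Psi_{\alpha,f}(S_y(RS,f,L))].$$

### 4.2 Comparison with random search

**Theorem 4** (STS is never worse; Theorem 9 of [5]). *Let $f\in\mathcal{L}(G,\mathcal{Y},K)$ and $\theta\le\beta_\alpha(f)-K$. Then $\Delta_L\ge 0$ for all $1\le L\le n$.*

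*Proof.* Let $p_t(w)$ be the probability that $STS$ has not visited $w$ after $t$ steps. For any algorithm, the number of good points visited in $L$ steps is $L-|B|$ plus the number of bad points left unvisited. By linearity of expectation and Example 2,

$$\Delta_L=\sum_{w\in B}\Bigl(p_L(w)-\frac{n-L}{n}\Bigr). \tag{1}$$

Fix $w\in B$. A queued point is adjacent to a point of value at most $\theta$, so its own value is at most $\theta+K\le\beta_\alpha(f)$. Hence $w$ is never queued. If $w$ is unvisited after $t<n$ steps, the next step therefore visits it with probability $0$ when the queue is nonempty, and with probability $1/(n-t)$ when it is empty. Thus

$$p_{t+1}(w)\ge\frac{n-t-1}{n-t}\,p_t(w). \tag{2}$$

Since $p_0(w)=1$,

$$p_L(w)\ge\frac{n-1}{n}\cdot\frac{n-2}{n-1}\cdots\frac{n-L}{n-L+1}=\frac{n-L}{n},$$

and every term in (1) is nonnegative. □

For the strict inequality, it is enough to compute the first two steps exactly.

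**Theorem 5** (STS is strictly better; Theorem 10 of [5], with an explicit bound). *Let $f\in\mathcal{L}(G,\mathcal{Y},K)$ and $\theta\le\beta_\alpha(f)-K$. Suppose that*

1. *$B\neq\emptyset$, and*
2. *the number $s$ of points $x$ with $f(x)\le\theta$ is positive.*

*Then, for all $2\le L\le n-1$,*

$$\Delta_L\ \ge\ \frac{s\,|B|\,(n-L)}{n(n-1)(n-2)}\ >\ 0.$$

*Proof.* Fix $w\in B$. Since $G$ is connected and $n\ge3$, every point has a neighbor, so the queue is empty after the first step exactly when $f(X_1)>\theta$. Apart from $w$, there are $n-1-s$ such starting points. Hence

$$p_2(w)=1-\frac1n-\frac{n-1-s}{n}\cdot\frac1{n-1}=\frac{n-2}{n}+\frac{s}{n(n-1)}.$$

Applying (2) for $2\le t<L$ gives

$$p_L(w)\ge\frac{n-L}{n-2}\,p_2(w)=\frac{n-L}{n}+\frac{s\,(n-L)}{n(n-1)(n-2)}.$$

Substitution into (1) completes the proof. □

The proof shows that the bound is attained at $L=2$. Condition 1 is listed only to match [5], and it always holds because at most $\alpha n\le n/2$ points are good. The other restrictions are necessary for strictness: if $s=0$, then $STS$ coincides with $RS$, and in all cases $\Delta_1=\Delta_n=0$.

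For completeness, we also derive the existence of functions on which the advantage is strict. The construction is that of Corollary 11 in [5]. Write $d$ for the maximum degree of $G$ and $dis$ for the distance in $G$.

**Corollary 6.** *Let $K\ge1$ and $C>1$ be integers with $CK+1\le m$, and suppose that*

$$\alpha n>1+d\sum_{i=0}^{C-1}(d-1)^i. \tag{3}$$

*Then there is an $f\in\mathcal{L}(G,\mathcal{Y},K)$ such that $\Delta_L>0$ whenever $2\le L\le n-1$ and $\beta_\alpha(f)-CK\le\theta\le\beta_\alpha(f)-K$.*

*Proof.* Fix a vertex $v_0$ and let $f(v):=\min\{K\cdot dis(v,v_0),\,CK+1\}$, which belongs to $\mathcal{L}(G,\mathcal{Y},K)$. The points of value at most $CK$ are those within distance $C$ of $v_0$, and their number is at most the right side of (3), hence less than $\alpha n$. All remaining points have value $CK+1$. Therefore $\beta_\alpha(f)=CK$, $B\ne\emptyset$, and $f(v_0)=0\le\theta$, so Theorem 5 applies. □

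For $d\ne2$, the right side of (3) equals the expression $(d(d-1)^C-2)/(d-2)$ used in [5].

## 5 Conclusions

In this study, we reproved the theorem of Jiang and Chen that the generalized subthreshold-seeker outperforms random search on the discrete Lipschitz class. Both the weak and the strict form follow from the single inequality (2), with no additional hypothesis, and the strict form comes with an explicit bound.

The argument also shows that the advantage holds point by point. The Lipschitz condition keeps bad points out of the queue, so only a random draw can reach them. Random search risks such a draw at every step, whereas the subthreshold-seeker does so only when its queue is empty. Each individual bad point is therefore at least as likely to be avoided.
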